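# Nominal Matching and Rewriting Modulo Structural Congruence with Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewriting modulo an equational theory E requires an E-matching algorithm. Process calculi are a principal motivation for nominal rewriting modulo E, but their structural congruences lie beyond the available matching algorithms. This paper takes E to be Milner's structural congruence, consisting of the monoid laws, the scope laws and the replication law. We prove that nominal E-matching of arbitrary patterns against ground processes is decidable, and that its possibly infinite solution sets are effectively definable in Presburger arithmetic. We then prove that one-step rewriting on E-classes of ground processes is decidable for every finite nominal rewrite system without extra variables in right-hand sides. Neither linearity nor coherence is assumed, and we show that finite coherent presentations need not exist. The result is sharp in the number of steps: for one fixed rule, it is undecidable whether a process rewrites to 0 in two steps.

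## 1 Introduction

Nominal rewriting [10] extends first-order rewriting with atoms, binders and freshness conditions. These features express laws such as scope extrusion, $a\#X\vdash X\mid\nu[a]Y\approx\nu[a](X\mid Y)$. Laws of this kind make up the structural congruences modulo which process calculi compute.

Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida [2] introduced two nominal rewrite relations modulo a theory E. The relation $\to_{R/E}$ rewrites any member of an equivalence class, and they point out that it may be undecidable when classes are infinite. The relation $\to_{R,E}$ applies E-matching to the subterms of a given term. As in the first-order case [14], the two are connected by *coherence*. A sequel [11] names the π-calculus as a target of this programme.

Nominal matching algorithms exist for commutativity [3] and for associativity-commutativity [4]. For Milner's structural congruence [17], three questions arise. Is E-matching decidable? Can coherence be achieved? Is $\to_{R/E}$ decidable?

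The difficulty is the interaction of restriction with the law $!X\approx X\mid{!X}$. A fixed process has representatives with arbitrarily many components and restricted atoms. A pattern can distribute these components among repeated variables, and a rewriting context can bind arbitrarily many atoms shared by those variables.

Even for equality, the published decision procedures that we know of concern variants or fragments. Engelfriet and Gelsema treat a congruence with additional replication laws [7], processes in which restricted atoms do not occur free under replication [8], and processes without restriction [9]. Khomenko and Meyer [15] treat the case without the replication law. Equality is the variable-free case of matching, so a proof of its decidability is included below as an ingredient.

Several of our tools have precedents. Connected components and linear equations are used in [7, 8], and the nesting depth of restrictions in [16]. Presburger constraints are used for parallel composition in [6]. Our use of confluence follows the study of graph monoids [1], and our cancellation property is a form of separativity in the sense of [13].

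The contributions are the following. Throughout, the terms being matched or rewritten are ground, and rules have no extra variables.

1. Nominal E-matching is decidable, and its solution sets have computable Presburger descriptions (Theorem 3.9). Hence $\to_{R,E}$ is decidable for every finite R.
2. Even a basic synchronisation rule has no finite E-coherent presentation with the same irreducible processes (Proposition 4.1).
3. Nevertheless, one-step R/E-rewriting and R/E-reducibility are decidable for every finite R (Theorem 4.5).
4. Two-step R/E-rewriting is undecidable for the single rule $k(a,b)\mid X\mid(a\ b)\cdot X\to 0$ (Theorem 4.7).

**Organisation.** §2 fixes the notation. §3 gives an arithmetical presentation of processes and solves matching. §4 treats coherence and R/E-rewriting. §5 lists remaining questions.

## 2 Preliminaries

**Syntax.** We use atoms $a,b,c,x,y,\dots$, variables $X,Y,Z,\dots$, and finite permutations $\pi$ of atoms. *Terms* are given by

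$$s,t ::= \pi\cdot X \;\big|\; 0 \;\big|\; (s\mid t) \;\big|\; \nu[a]s \;\big|\; {!s} \;\big|\; f(\bar a,[\bar b]s).$$

Here $f$ ranges over *prefix symbols*, $\bar a$ is a tuple of atoms, and $\bar b$ is a tuple of distinct atoms bound in $s$. Empty tuples and a body $0$ are omitted. Prefix symbols cover input, output and silent prefixes, as well as explicit substitutions. Choice is not primitive, but a guarded sum can be written $\mathit{sum}(g_1\mid\dots\mid g_n)$ with one more prefix symbol.

A *process* is a ground term, and $\mathrm{fn}(P)$ is its set of free atoms. Its *depth* $d(P)$ is the maximal nesting of prefixes and replications. Substitutions map variables to processes and may capture atoms, with $(\pi\cdot X)\theta=\pi\cdot(X\theta)$. A substitution $\theta$ *satisfies* a finite freshness context $\nabla$ if $a\notin\mathrm{fn}(X\theta)$ for all $a\#X\in\nabla$.

**Equality modulo E.** The theory E consists of

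$$X\mid 0\approx X,\qquad X\mid Y\approx Y\mid X,\qquad (X\mid Y)\mid Z\approx X\mid(Y\mid Z),\qquad {!X}\approx X\mid{!X},$$

$$\nu[a]0\approx 0,\qquad \nu[a]\nu[b]X\approx\nu[b]\nu[a]X,\qquad a\#X\vdash X\mid\nu[a]Y\approx\nu[a](X\mid Y).$$

We write $\approx$ for $\approx_{\alpha,E}$, the congruence on processes generated by α-conversion and these laws. It is equivariant and preserves free atoms and depth. For a finite set $A$ of atoms, $\nu A.P$ restricts all of them.

**Rewriting.** In a *rule* $\nabla\vdash l\to r$, all variables of $r$ and $\nabla$ occur in $l$. Let R be a finite set of rules. A *variant* of a rule is obtained by permuting its atoms. The relations of [2] are defined on processes as follows, for some variant of a rule in R, some $\theta$ satisfying its context $\nabla$, and some one-hole context $\mathbb C$.

- $P\to_{R/E}Q$ if $P\approx\mathbb C[l\theta]$ and $\mathbb C[r\theta]\approx Q$.
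- $P\to_{R,E}Q$ if $P$ is syntactically $\mathbb C[P']$, with $P'\approx l\theta$ and $\mathbb C[r\theta]\approx_\alpha Q$.

For given $P$ and $Q$, only finitely many variants need to be tried. This is because permutations fixing the atoms of $P$ and $Q$ carry witnesses to witnesses.

**Presburger arithmetic.** The first-order theory of $(\mathbb Z,+,\le,0,1)$ is decidable, and its definable sets are effectively the semilinear sets [12]. The submonoid generated by a semilinear subset of $\mathbb Z^n$ is effectively semilinear.

## 3 Nominal E-matching

**Example 3.1.** Let $p$ be a prefix without arguments. The problem $X\mid Y\approx{!p}$ has infinitely many incongruent solutions: take $Y={!p}$ and let $X$ be any number of copies of $p$.

The problem $X\mid X\approx C\mid C\mid p$ has the solution $X=C\mid p\mid p$ when $C={!(p\mid p\mid p)}$. It has none when $C={!(p\mid p)}$, by parity.

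### 3.1 Unfolding and cancellation

A *thread* is a process $!P$ or $f(\bar a,[\bar b]P)$. We identify threads that differ only by α-conversion and by congruence of their bodies $P$.

A *configuration* is an expression $\nu A.T$, where $T$ is a finite multiset of threads and $A\subseteq\mathrm{fn}(T)$, taken up to renaming of $A$. Every process determines a configuration by extruding restrictions and dropping the unused ones. Processes with the same configuration are congruent. We write $+$ for parallel composition of configurations.

Join two threads of $\nu A.T$ when they share an atom of $A$. A nonempty connected configuration is a *molecule*. Every configuration is uniquely a finite sum of molecules. A molecule is either a single thread, with $A=\emptyset$, or *compound*, with $A\ne\emptyset$. Its *rank* is $2d$ in the first case and $2d+1$ in the second, where $d$ is its depth.

An *unfolding step* is

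$$\nu A.({!P}+T)\Rightarrow\nu A.({!P}+T+P),$$

where $P$ may be any representative of the body. If $U\Rightarrow^*V$, we call $V$ an *unfolding* of $U$.

**Lemma 3.1 (Confluence).** $U\approx V$ if and only if $U$ and $V$ have a common unfolding.

*Proof.* A law applied inside a thread does not change the configuration. Outside threads, only the replication law changes it, and the change is an unfolding step or its inverse. So $\approx$ is the equivalence generated by $\Rightarrow$.

Steps never remove threads. Any two steps from the same configuration can therefore be performed in either order, with the same result. Thus $\Rightarrow$ has the diamond property. ∎

Two facts follow directly from the definition.

- **(U1)** The unfoldings of $U+V$ are the sums of an unfolding of $U$ and an unfolding of $V$. The unfoldings of $\nu A.U$ are the $\nu A.U'$ with $U\Rightarrow^*U'$.
- **(U2)** An unfolding of a molecule $m$ has the form $m'+w$. The molecule $m'$ contains the original threads and has the depth and free atoms of $m$. The remainder satisfies $d(w)<d(m)$ and $\mathrm{fn}(w)\subseteq\mathrm{fn}(m)$. We call $m'$ a *descendant* of $m$.

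**Definition 3.2 (Species).** Write $m\sim m'$ if the molecules $m$ and $m'$ have a common descendant. By confluence and (U2), this is an equivalence. Its classes are called *species*. Let $\mathrm{Sp}(U)$ be the set of species of the molecules that occur in unfoldings of $U$.

By confluence, $\mathrm{Sp}$ is invariant under $\approx$. By (U1), $\mathrm{Sp}(U+V)=\mathrm{Sp}(U)\cup\mathrm{Sp}(V)$. If $m\Rightarrow m'+w$, repeating the step gives $m'\Rightarrow m''+w$, so $\mathrm{Sp}(m)=\mathrm{Sp}(m')$. We may therefore write $\mathrm{Sp}(s)$ for a species $s$.

Put $\mathrm{Sp}^-(s)=\mathrm{Sp}(s)\setminus\{s\}$. Its members have smaller depth than $s$. It is empty for a prefixed thread. For a replication and for a compound molecule we have, respectively,

$$\mathrm{Sp}^-({!P})=\mathrm{Sp}(P),\qquad \mathrm{Sp}^-(\nu A.T)=\{s\in\mathrm{Sp}(T):\mathrm{fn}(s)\cap A=\emptyset\}.$$

By induction on rank, $\mathrm{Sp}(U)$ is finite, and we can compute a list of representatives, possibly with repetitions.

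A finite set $S$ of species is *closed* if $\mathrm{Sp}(s)\subseteq S$ for every $s\in S$. Each $\mathrm{Sp}(U)$ and each $\mathrm{Sp}^-(s)$ is closed. We say that $U$ is *over* $S$ if $\mathrm{Sp}(U)\subseteq S$.

- **(U3)** $m\sim m'$ if and only if $m+u\approx m'+u'$ for some $u,u'$ over $\mathrm{Sp}^-(m')$.

Indeed, if $m\Rightarrow^*m_1+w$ and $m'\Rightarrow^*m_1+w'$, then $m+w'\approx m'+w$. Conversely, a common unfolding of $m+u$ and $m'+u'$ has a unique molecule of maximal depth, and it descends from both $m$ and $m'$.

For closed $S$, let $M(S)$ be the commutative monoid of $\approx$-classes of configurations over $S$. By Lemma 3.1, it is presented by the molecules over $S$, with a relation $m=m'+w$ for each step $m\Rightarrow m'+w$. Let $K(S)$ be the abelian group with the same presentation. Then $U=V$ in $K(S)$ if and only if $U+Z\approx V+Z$ for some $Z$ over $S$.

**Example 3.2.** Let $m_n$ be $\nu[x]\big({!(p(x)\mid q)}\mid p(x)\mid\dots\mid p(x)\big)$, with $n$ unguarded copies of $p(x)$. Then $m_n\Rightarrow m_{n+1}+q$. All the $m_n$ belong to one species, and $m_n=m_0-nq$ in $K(\mathrm{Sp}(m_0))$. The negative coefficient accounts for components hidden under the restriction.

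**Lemma 3.3 (Cancellation).** $U\approx V$ if and only if $\mathrm{Sp}(U)=\mathrm{Sp}(V)$ and $U=V$ in $K(\mathrm{Sp}(U))$.

*Proof.* Necessity is clear. For sufficiency, suppose that $U+Z\approx V+Z$ and $\mathrm{Sp}(Z)\subseteq\mathrm{Sp}(U)=\mathrm{Sp}(V)$. We prove $U\approx V$ by induction on $d(Z)$. Depth zero means $Z=0$. Otherwise, cancelling one molecule at a time, we may assume that $Z$ is a molecule $z$.

Take a common unfolding

$$U_1+z_1+w_1=V_1+z_2+w_2,$$

where $U\Rightarrow^*U_1$, $V\Rightarrow^*V_1$, and $z\Rightarrow^*z_i+w_i$ as in (U2).

*Case $z_1\ne z_2$.* By depth, $U_1=U_2+z_2$ and $V_1=V_2+z_1$, with $U_2+w_1=V_2+w_2$. Hence

$$U+w_1+w_2\approx U_2+w_1+z=V_2+w_2+z\approx V+w_1+w_2.$$

The induction hypothesis cancels $w_1+w_2$.

*Case $z_1=z_2$.* Here $U+w_1\approx V+w_2$, and $z+w_1\approx z_1+w_1+w_2\approx z+w_2$. Some unfolding of $U$ contains a molecule of the species of $z$. By (U3), $U+u\approx U'+z$ for some $U'$ and some $u$ over $\mathrm{Sp}^-(z)$. Therefore

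$$U+u+w_2\approx U+u+w_1\approx V+u+w_2.$$

The induction hypothesis cancels $u+w_2$. ∎

### 3.2 Opening restrictions

A process can be split into parallel parts in infinitely many ways. Restriction behaves better.

**Lemma 3.4 (Finite opening).** Given $P$ and a finite set $A$, one can compute a finite set $O_A(P)$ such that $\nu A.V\approx P$ if and only if $V$ is congruent to a member of $O_A(P)$.

*Proof.* By iteration it suffices to treat $A=\{a\}$. If $a\in\mathrm{fn}(P)$, take the empty set. Otherwise α-convert $P$ so that $a$ does not occur in it. Let $\mathrm{op}(P)$ be empty when $P$ is $0$ or a prefixed thread, and put

$$\begin{aligned}
\mathrm{op}(P\mid Q)&=\{P'\mid Q:P'\in\mathrm{op}(P)\}\cup\{P\mid Q':Q'\in\mathrm{op}(Q)\},\\
\mathrm{op}(\nu[b]P)&=\{\nu[b]P':P'\in\mathrm{op}(P)\}\cup\{(a\ b)\cdot P\ \text{ if } b\in\mathrm{fn}(P)\},\\
\mathrm{op}({!P})&=\{P'\mid{!P}:P'\in\mathrm{op}(P)\}.
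\end{aligned}$$

By induction, $\nu[a]P'\approx P$ for each $P'\in\mathrm{op}(P)$.

The set of $\approx$-classes in $\mathrm{op}(P)$ depends only on the class of $P$. For α-conversion and for the monoid and scope laws, opening corresponding binders on the two sides gives congruent results. For the replication law, use $P\mid P'\mid{!P}\approx P'\mid{!P}$. The defining clauses propagate this invariance through contexts.

Now suppose $\nu[a]V\approx P$. If $a\notin\mathrm{fn}(V)$, then $V\approx P$. Otherwise $V\in\mathrm{op}(\nu[a]V)$, up to α-conversion. So we may take $O_{\{a\}}(P)=\{P\}\cup\mathrm{op}(P)$. ∎

**Lemma 3.5 (Opening a species).** Let $m=\nu A.W$ and $m'$ be molecules, where $W$ is any configuration and $A\cap\mathrm{fn}(m')=\emptyset$. Let $u,u'$ be over $\mathrm{Sp}^-(m')$. Then

$$m+u\approx m'+u'\iff W+u\approx V+u'\ \text{ for some }V\in O_A(m').$$

*Proof.* From right to left, apply $\nu A$.

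From left to right, a common unfolding has the form $m_1+w_1+u_1=m_1+w_2+u_2$. Here $m\Rightarrow^*m_1+w_1$, $m'\Rightarrow^*m_1+w_2$, $u\Rightarrow^*u_1$ and $u'\Rightarrow^*u_2$.

By (U1), the first of these derivations comes from an unfolding of $W$. Every thread that contains an atom of $A$ ends up in the descendant $m_1$. Thus $W\Rightarrow^*W_1+w_1$ with $\nu A.W_1=m_1$. Put $V=W_1+w_2$. Then $\nu A.V=m_1+w_2\approx m'$, and

$$W+u\approx W_1+w_1+u_1=V+u_2\approx V+u'.\qquad∎$$

From now on, a closed set $S$ is given by representatives $m_s$ for $s\in S$. We keep these representatives whenever $S$ is enlarged.

**Proposition 3.6.** The relations $\sim$ and $\approx$ are decidable. For closed $S$, the $m_s$ generate $K(S)$. One can compute a finite presentation on these generators, and coordinates for any configuration over $S$.

*Proof.* We give a recursion on rank. Assume the statement when all molecules involved have rank less than $h$. Molecules of different rank, or with different free atoms, belong to different species. For $m,m'$ of rank $h$ with the same free atoms, define

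$$D(m,m')=\{\delta\in K(\mathrm{Sp}^-(m')): m\sim m'\text{ and }m=m'+\delta\text{ in }K(\mathrm{Sp}(m'))\}.$$

By (U3), this set is nonempty exactly when $m\sim m'$. We compute it as a finite union of cosets.

A thread is alone in its species, and equality of threads reduces to congruence of bodies of lower rank. For equal prefixed threads, $D=\{0\}$. For $m=m'={!P}$, the relations contributed by $m$ say exactly that $P=0$. So $D$ is the subgroup generated by $P$.

Let $m=\nu A.T$ be compound, with $T$ a multiset of threads. Every $\delta$ can be written as $u'-u$ with $\mathrm{Sp}(u)=\mathrm{Sp}(u')=\mathrm{Sp}^-(m')$. By (U3) and Lemma 3.3, $\delta\in D(m,m')$ if and only if $m+u\approx m'+u'$. By Lemma 3.5, this means that $T+u\approx V+u'$ for some $V\in O_A(m')$.

Discard each $V$ that has a molecule of rank at least $h$, since $\mathrm{Sp}(T+u)$ has no such member. For the remaining $V$, Lemma 3.3 turns the condition into

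$$\mathrm{Sp}(T)\cup\mathrm{Sp}^-(m')=\mathrm{Sp}(V)\cup\mathrm{Sp}^-(m')=:S',\qquad T-V=\delta\ \text{ in }K(S').$$

By recursion, the first condition is decidable and the second is a system of linear Diophantine equations. This computes $D(m,m')$.

Finally, let $S$ have maximal rank $h$, and let $S_0$ be its part of lower rank. For each $s\in S\setminus S_0$, one-step descent makes $s$ a connected graph. Eliminate all generators in $s$ except $m_s$ along a spanning tree. The remaining relations contributed by $s$ involve only molecules over $\mathrm{Sp}^-(s)$, and they do not depend on $S$. Taking $S=\mathrm{Sp}(s)$ shows that they generate $D(m_s,m_s)$. Consequently

$$K(S)\cong\mathbb Z^{S\setminus S_0}\oplus K(S_0)\big/\big\langle\text{images of }D(m_s,m_s):s\in S\setminus S_0\big\rangle.$$

Any element of $D(m,m_s)$ gives coordinates for $m\in s$. Lemma 3.3 now decides $\approx$ at rank $h$. ∎

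### 3.3 An arithmetical presentation

Let $S$ be closed. A *code* of $U\in M(S)$ is a pair $(y,x)\in\mathbb N^S\times\mathbb Z^S$ such that:

- the support of $y$ is $\mathrm{Sp}(U)$, and $x$ vanishes outside it;
- $U=\sum_s x_sm_s$ in $K(\mathrm{Sp}(U))$.

Every class has a code. By Lemma 3.3, a code determines its class. The sum of a code of $U$ and a code of $V$ is a code of $U+V$.

A relation on $M(S)$ is *definable* if the set of all its codes is Presburger-definable. All definability claims below are effective.

**Lemma 3.7 (Definability).** The set $M(S)$, its elements, equality and addition are definable. So are the conditions "$a\notin\mathrm{fn}(U)$", "$U$ is over $S_1$" for closed $S_1$, and "$V\approx\pi\cdot U$". Definable relations are closed under Boolean operations and projections. The submonoid generated by a definable subset of $M(S)^k$ is definable.

*Proof.* Let $H\subseteq S$ be closed, and put $H^-=\bigcup_{s\in H}\mathrm{Sp}^-(s)$. Let $I\subseteq K(H)$ consist of the elements represented by configurations $U$ with $\mathrm{Sp}(U)=H$. We claim that

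$$\textstyle\sum_s x_sm_s\in I\iff x_s\ge1\text{ for all }s\in H\setminus H^-.$$

For $s\in H\setminus H^-$, counting the molecules of species $s$ is a homomorphism $K(H)\to\mathbb Z$. Such a molecule must occur in $U$, which proves necessity.

For sufficiency, the configuration $\sum_{s\in H\setminus H^-}x_sm_s$ has species set $H$. The set $I$ is closed under adding molecules over $H$. It remains to show that $I$ is closed under subtracting a molecule $z$ whose species lies in $H^-$. We use induction on $d(z)$.

If $\mathrm{Sp}(U)=H$, the species of $z$ lies in $\mathrm{Sp}^-(m)$ for some molecule $m$ of $U$. So $U\Rightarrow^*U'+z'$, where $z'\sim z$ and $U'$ contains a descendant of every molecule of $U$. In particular $U'\in I$. By (U3), $U-z=U'+u-u'$ in $K(H)$, for some $u,u'$ over $\mathrm{Sp}^-(z)$. The induction hypothesis proves the claim.

The set of codes is therefore definable, by cases on $H$. Two codes denote the same class when they have the same $H$ and equal values in $K(H)$. This is definable by Proposition 3.6. Free atoms and being over $S_1$ depend only on $H$. For each $H$, a permutation acts on coordinates by a computable linear map.

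Addition and the closure properties now follow from those of Presburger sets. For a generated submonoid, take the submonoid generated by the codes and close it under equality of classes. ∎

**Lemma 3.8 (Restriction).** Let $S$ be closed.

1. For each atom $a$, the relation $\{(W,U)\in M(S)^2:\nu[a]W\approx U\}$ is definable.
2. For each finite set $N$ of atoms, one can compute a closed $S'\supseteq S$ with the following property. If $\mathrm{fn}(W)\subseteq N$ and some $\nu A.(W+Z)$ is over $S$, then $W$ is over $S'$.

*Proof.* Suppose that $\nu[a]W$ is over $S$ and $a\in\mathrm{fn}(W)$. Write $W=W_0+W_1$, where $W_1$ collects the molecules in which $a$ is free. Then $U_1=\nu[a]W_1$ is a molecule, of some species $s\in S$. By (U3) and Lemma 3.5, there are $V\in O_{\{a\}}(m_s)$ and $u,u'$ over $\mathrm{Sp}^-(s)$ such that

$$W_1+u\approx V+u',\qquad U_1+u\approx m_s+u'.\tag{$*$}$$

Conversely, suppose that $(*)$ holds for arbitrary configurations $W_1,U_1$ and such $s,V,u,u'$. Then $\nu[a]W_1+u\approx m_s+u'\approx U_1+u$. Since $s\notin\mathrm{Sp}(u)$, both $\nu[a]W_1$ and $U_1$ have species set $\mathrm{Sp}(s)$. Lemma 3.3 gives $\nu[a]W_1\approx U_1$.

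Hence, for $W,U\in M(S)$, we have $\nu[a]W\approx U$ exactly when one of the following holds:

- $a\notin\mathrm{fn}(W)$ and $W\approx U$;
- $W\approx W_0+W_1$ and $U\approx W_0+U_1$, where $a\notin\mathrm{fn}(W_0)$ and $(*)$ holds.

There are finitely many choices of $s$ and $V$, and all witnesses lie in $M(S)$. This proves (1).

Condition $(*)$ also shows that if $\nu[a]W$ is over $S$, then $W$ is over $S\cup\bigcup_{s,V}\mathrm{Sp}(V)$. For (2), observe that

$$\nu A.(W+Z)=\nu(A\cap N).\big(W+\nu(A\setminus N).Z\big).$$

Iterate the preceding enlargement over the atoms of each subset of $N$, and take the union of the results. ∎

**Theorem 3.9 (E-matching).** Consider finitely many equations $s_j\theta\approx P_j$, where the $s_j$ are terms in $X_1,\dots,X_n$ and the $P_j$ are processes. Assume that each $X_i$ occurs, and let $\nabla$ be a freshness context on these variables. One can compute a closed $S$ such that the solutions satisfying $\nabla$, taken modulo $\approx$, form a definable subset of $M(S)^n$. In particular, solvability is decidable.

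*Proof.* For each term $s$ and closed $S$, we construct a closed $S'\supseteq S$ such that

$$\{(\theta|_{\mathrm{Var}(s)},\,s\theta): s\theta\text{ is over }S\}$$

is a definable relation on $M(S')$. We use induction on $s$.

- The case $0$ is immediate. For $\pi\cdot X$, take $S'=S\cup\pi^{-1}\cdot S$.
- If $(s\mid t)\theta$ is over $S$, so are $s\theta$ and $t\theta$. Combine their relations by addition, identifying the common variables.
- For $\nu[a]s$, use Lemma 3.8(2) to bound the species of $s\theta$. Then apply the induction hypothesis and Lemma 3.8(1).
- An instance of $!s$ or $f(\bar a,[\bar b]s)$ over $S$ is one of the finitely many threads whose species is in $S$. Each such thread of the required form, after α-conversion to the binders $\bar b$, determines a body $P$ up to $\approx$. Apply the induction hypothesis to $s$ and $\mathrm{Sp}(P)$, and impose $s\theta\approx P$.

Apply this construction to each $s_j$ and $\mathrm{Sp}(P_j)$. Then impose the equations and $\nabla$. ∎

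**Corollary 3.10.** Given a finite R and processes $P,Q$, one can decide whether $P\to_{R,E}Q$, and whether $P$ is R,E-reducible.

*Proof.* There are finitely many positions and relevant variants. For each, syntactic nominal matching [10] decides $\mathbb C[r\theta]\approx_\alpha Q$ and determines $\theta$ on $\mathrm{Var}(r)$. Theorem 3.9 decides the remaining conditions. For reducibility, omit the test involving $Q$. ∎

## 4 Nominal R/E-rewriting

### 4.1 Failure of coherence

The usual way to compute R/E-rewriting is to extend R to a finite E-coherent system R′. We need only one consequence of coherence, which is immediate from its definition in [2]: R′,E-reducibility is invariant under $\approx$. It then coincides with R′/E-reducibility.

**Proposition 4.1.** Let $R=\{f(X)\mid g(Y)\to X\mid Y\}$, in a signature that also has a prefix $p(a)$. There is no finite R′ whose R′,E-reducible processes are exactly the R/E-reducible ones. Hence no finite E-coherent system has the same irreducible processes modulo E as R.

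*Proof.* Suppose that R′ exists. Choose $n$ larger than the number of restrictions in each of its left-hand sides. Put

$$A=\{a_1,\dots,a_n\},\qquad U=p(a_1)\mid\dots\mid p(a_n),\qquad P=(\nu A.f(U))\mid(\nu A.g(U)).$$

The process $P$ is R/E-reducible. Its proper subterms are not, since none contains both $f$ and $g$. So $P\approx l\theta$ for a left-hand side $l$ of a variant of a rule in R′.

If $l$ contained a prefix or a replication, an outermost one would instantiate to one of the two threads of $P$. That thread has $n$ free atoms, and all of them would have to be restricted in $l$. This is impossible.

Thus $l$ is built from variables, $0$, parallel composition and restriction. Mapping every variable to $0$ satisfies every freshness context and shows that $0$ is R′,E-reducible. This is a contradiction. ∎

### 4.2 One step is decidable

We must therefore handle the rewriting context directly. Outside threads it has the form $\nu A.(Z\mid[\_])$, and the size of $A$ is unbounded. We bound the nesting of restrictions instead.

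The *height* of a configuration is the least nesting depth of $\nu$ in an expression that builds it from threads by $+$ and $\nu$. Restrictions inside threads are not counted. Deleting threads does not increase height.

**Lemma 4.2 (Bounded height).** Given a closed $S$, one can compute a number $h$ and a finite set $\mathcal T$ of threads with the following property. Every configuration over $S$ has height at most $h$, and its threads are permuted copies of members of $\mathcal T$.

*Proof.* We first prove a statement about a single process $P$. Every $U\approx P$ has height at most the nesting depth of all restrictions in $P$, and its threads are permuted copies of subterms of $P$.

We use induction on $P$. By Lemma 3.1, $U$ arises by deleting threads from an unfolding of $P$, so it suffices to consider unfoldings. The cases of $0$ and of prefixes are immediate. Parallel composition and restriction follow from (U1). An unfolding of $!Q$ is $!Q$ plus a sum of configurations congruent to $Q$, and the induction hypothesis applies to these.

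Every molecule of a species $s$ arises by deleting threads from an unfolding of $m_s$. Apply the statement above to the finitely many $m_s$. The height of a sum is at most the maximum of the heights. ∎

A *flat term* is a finite, possibly empty, parallel composition of suspended variables $\pi_o\cdot X_o$. The index $o$ ranges over occurrences, so variables may repeat. The next lemma evaluates several flat terms under the same unknown set of restrictions.

**Lemma 4.3 (Shared scope).** Let $e_1,\dots,e_k$ be flat terms and $\nabla$ a freshness context, such that every variable involved occurs in $e_1$. Let $S$ be closed. Let the finite set $N$ contain the atoms of the $e_j$ and of $\nabla$, and the free atoms of all species in $S$. Then

$$\big\{(\nu A.e_1\theta,\dots,\nu A.e_k\theta): A\cap N=\emptyset,\ \theta\text{ satisfies }\nabla\big\}\cap M(S)^k$$

is definable.

*Proof.* We describe the witnesses $(A,\theta)$ by expressions over finitely many atoms, and then compute the values of these expressions.

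*Plans.* Take $h$ and $\mathcal T$ from Lemma 4.2. For $1\le i\le h$, choose distinct atoms outside $N$:

- a *shared* atom $c_i$;
- a *private* atom $c_i^X$ for each variable $X$;
- an atom $c_i^o$ for each occurrence $o$ in the $e_j$.

A *leaf* is a pair $(t,X)$, where $t$ is a permuted copy of a member of $\mathcal T$ with $\mathrm{fn}(t)\subseteq N\cup\{c_i,c_i^X:i\le h\}$. We also require $a\notin\mathrm{fn}(t)$ whenever $a\#X\in\nabla$. There are finitely many leaves.

A *plan of level $h$* is a finite sum of leaves. For $i<h$, a *plan of level $i$* is a finite sum of leaves and expressions $\nu[c]q$. Here $c$ is $c_{i+1}$ or some $c_{i+1}^X$, and $q$ is a plan of level $i+1$. A plan of level $0$ is *complete* if all its free atoms lie in $N$.

Let $\rho_o$ act as $\pi_o$ on $N$, fix each $c_i$, and send each $c_i^{X_o}$ to $c_i^o$. Define $F_j$ on plans to preserve sums and to satisfy

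$$F_j(t,X)=\sum_o\rho_o\cdot t,\qquad F_j(\nu[c_i]q)=\nu[c_i]F_j(q),\qquad F_j(\nu[c_i^X]q)=\nu\{c_i^o\}_o.F_j(q).$$

In the first and last clauses, $o$ ranges over the occurrences of $X$ in $e_j$. Write $F=(F_1,\dots,F_k)$.

*Complete plans give witnesses.* Rename the binders of a complete plan $q$ apart. Let $A$ consist of the atoms of its shared binders, and let $C_X$ consist of those of its binders private to $X$. Let $T_X$ be the sum of the threads tagged by $X$, and put $X\theta=\nu C_X.T_X$.

The atoms of $C_X$ occur only in $T_X$. Scope extrusion therefore gives $F_j(q)=\nu A.e_j\theta$ for all $j$. The condition on leaves ensures that $\theta$ satisfies $\nabla$.

*Witnesses give complete plans.* Suppose that $(A,\theta)$ is a witness, so that $\nu A.e_1\theta$ is over $S$. Write $X\theta=\nu C_X.T_X$, where $T_X$ is a multiset of threads and the $C_X$ are fresh and pairwise disjoint.

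Choose one occurrence of each variable in $e_1$. Delete from $\nu A.e_1\theta$ the threads contributed by all other occurrences. The result has height at most $h$, and its free atoms lie in $N$. It contains one copy of every $T_X$, altered only by a permutation of the free atoms $N$.

Write this configuration with at most $h$ nested restrictions. Undo those permutations at the leaves, and tag each thread with its variable. Rename a binder at nesting level $i$ to $c_i$ if it comes from $A$, and to $c_i^X$ if it comes from $C_X$. This gives a complete plan $q$ with $F_j(q)=\nu A.e_j\theta$ for all $j$.

*Computing the values.* Apply Lemma 3.8(2) to $S$ and to the set consisting of $N$ and all the new atoms. Let $S'$ be the result. Suppose that $q$ is complete and $F(q)\in M(S)^k$. Every intermediate value $W$ in the evaluation of $F_j(q)$ satisfies $F_j(q)=\nu A'.(W+Z)$ for some $A'$ and $Z$. So all intermediate values are over $S'$.

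Define $\mathcal A_h,\dots,\mathcal A_0\subseteq M(S')^k$ in this order. The set $\mathcal A_i$ is the submonoid generated by:

- the values of leaves that lie in $M(S')^k$;
- if $i<h$, the tuples obtained from $\mathcal A_{i+1}$ by applying the restrictions prescribed by a binder $c_{i+1}$ or $c_{i+1}^X$, one at a time and staying in $M(S')$.

Each $\mathcal A_i$ is definable, by Lemmas 3.7 and 3.8(1). The set $\mathcal A_0$ contains every required tuple, and each of its members is the value of a plan $q$ of level $0$.

If that value lies in $M(S)^k$, then $q$ is complete. Indeed, every variable occurs in $e_1$, so a free atom of $q$ outside $N$ would leave a free atom of $F_1(q)$ outside $N$. The required relation is therefore $\mathcal A_0\cap M(S)^k$. ∎

**Proposition 4.4 (Matching under unknown restrictions).** Let $s_1,\dots,s_k$ be terms, $P_1,\dots,P_k$ processes, and $\nabla$ a freshness context. Assume that every variable involved occurs in $s_1$. It is decidable whether there are a finite set $A$ and a substitution $\theta$ satisfying $\nabla$ such that

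$$\nu A.s_j\theta\approx P_j\qquad(1\le j\le k).$$

*Proof.* Let $N_0$ contain all atoms of the problem. Permutations fixing $N_0$ carry solutions to solutions.

Call a variable *guarded* if it occurs under a prefix or a replication in some $s_j$. The outermost such subterm instantiates to a thread of a configuration congruent to $P_j$. Lemma 4.2 bounds the number of free atoms of that thread. These include all free atoms of the variable's value that lie outside $N_0$. We may therefore assume that the values of guarded variables have their free atoms in a computable finite set $N_1\supseteq N_0$.

Choose a set $B$ of new atoms, one for each restriction in the $s_j$. We may assume that $B$ avoids $A$ and the free atoms of $\theta$. Add $b\#X$ to $\nabla$ for all $b\in B$ and all variables $X$. Under these constraints, α-conversion and scope extrusion bring $s_j$ into the form

$$\nu B_j.(s'_j\mid e_j),\qquad B_j\subseteq B.$$

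Here $s'_j$ contains only guarded variables, and $e_j$ is flat and contains only unguarded variables. Every unguarded variable occurs in $e_1$.

Put $N=N_1\cup B$ and guess $A_0=A\cap N$. The atoms of $A_1=A\setminus N$ are not free in $s'_j\theta$. With new variables $Y_j$, the equations become

$$\text{(i)}\ \ \nu A_0.\nu B_j.(s'_j\mid Y_j)\theta\approx P_j,\qquad\qquad\text{(ii)}\ \ Y_j\theta\approx\nu A_1.e_j\theta.$$

System (i), with the freshness constraints on guarded variables, is an ordinary matching problem. By Theorem 3.9, its solutions form a definable relation on some $M(S)$. It forces $\mathrm{fn}(Y_j\theta)\subseteq N$. So we may restrict $S$ to its closed subset of species whose free atoms lie in $N$.

By Lemma 4.3, the tuples $(Y_j\theta)_j$ over $S$ that satisfy (ii), with the remaining freshness constraints, also form a definable relation. The two systems share only the $Y_j$. Their joint solvability is therefore a Presburger sentence. Conversely, a joint solution solves the original problem with $A=A_0\cup A_1$. ∎

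**Theorem 4.5 (One-step R/E-rewriting).** Given a finite set R of rules without extra variables, and processes $P,Q$, it is decidable whether $P\to_{R/E}Q$. It is also decidable whether $P$ is R/E-reducible. Both statements remain true if rewriting under prefixes and replications is forbidden.

*Proof.* First suppose that the hole of the context is not inside a thread. Extrude the restrictions above it, absorbing any renaming into the variant and the substitution. Such a step exists exactly when, for some variant $\nabla\vdash l\to r$ and a new variable $Z$, the system

$$\nu A.(Z\mid l)\theta\approx P,\qquad \nu A.(Z\mid r)\theta\approx Q$$

has a solution satisfying $\nabla$. Finitely many variants suffice, and every variable occurs in $Z\mid l$. So Proposition 4.4 applies.

Now suppose that the hole is inside a thread. Such a step exists exactly when there are threads $t,t'$ with the following properties.

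1. They have the forms $!P_1$ and $!Q_1$, or $f(\bar a,[\bar b]P_1)$ and $f(\bar a,[\bar b]Q_1)$, where $P_1\to_{R/E}Q_1$.
2. The system $\nu A.(Z\mid t)\theta\approx P$, $\nu A.(Z\mid t')\theta\approx Q$ is solvable.

By Lemma 4.2, there is a computable finite list of candidate pairs, up to permutations fixing the free atoms of $P$ and $Q$. Proposition 4.4 decides the second condition. The first is decided recursively, since $d(P_1)<d(P)$.

For reducibility, omit $Q$, $t'$ and the equations involving them. ∎

### 4.3 Two steps are undecidable

In a two-step derivation, the first step can erase the replications that tie components together. The second can then pair the separated components in a new way. We use this to check computations of unbounded length. Let $R_0$ consist of the rule

$$k(a,b)\mid X\mid(a\ b)\cdot X\ \to\ 0.$$

We reduce from Conway's FRACTRAN [5]. A program is a finite list of positive, non-integral fractions. For $n\in\mathbb Z$, let $\alpha(n)$ be the first listed fraction whose product with $n$ is an integer. Put $g(n)=\alpha(n)n$ if there is one, and $g(n)=n$ otherwise. Then $g(1)=1$ and $g(-n)=-g(n)$. If $D$ is the product of the denominators, $\alpha(n)$ depends only on $\gcd(n,D)$.

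Given a program and $n\ge1$, it is undecidable whether the orbit of $n$ under $g$ reaches $1$. To obtain this form of Conway's theorem, take a register machine that empties its registers before halting and has no instruction that jumps to itself. Assign distinct primes to its states $q$ and registers $r$. Use $q'r/q$ for an increment, $q'/(qr)$ followed by $q''/q$ for a conditional decrement, and $1/q$ for halting.

**The encoding.** Put $\sigma=(a\ b)$, and let $p$ be a binary prefix symbol. For $n\ge0$, let $x^n$ be $n$ parallel copies of $p(a,x)$, and let $x^{-n}$ be $n$ copies of $p(b,x)$. Thus $\sigma\cdot x^n=x^{-n}$. For each listed fraction $\alpha$, and each $r\in\{1,\dots,D\}$ for which $\alpha(r)$ is defined, put

$$\begin{aligned}
L_\alpha(x,y)&={!(x^{-D}\mid y^{\alpha D})},\\
G_r&={!\nu[x]\nu[y]\big(x^{-r}\mid y^{g(r)}\mid L_{\alpha(r)}(x,y)\mid\sigma\cdot L_{\alpha(r)}(x,y)\big)}.
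\end{aligned}$$

We call $L_\alpha(x,y)$ and $\sigma\cdot L_\alpha(x,y)$ *links* with parameters $(\alpha,x,y)$. A link determines its parameters because $\alpha\ne1$. We call $G_r$ and $\sigma\cdot G_r$ *generators*. Let $G$ be the parallel composition of the $G_r$, and put

$$P_n=k(a,b)\mid k(a,b)\mid\nu[x]x^n\mid\nu[x]x^{-1}\mid G\mid\sigma\cdot G.$$

**Lemma 4.6.** For $n\ge1$, the process $P_n$ rewrites to $0$ in two $R_0$/E-steps if and only if the orbit of $n$ reaches $1$.

*Proof.* Suppose that $n=n_0,n_1,\dots,n_\ell=1$ is the orbit up to its first visit to $1$. For each $i<\ell$, write $n_i=r+tD$ with $1\le r\le D$ and $t\ge0$. Unfold $G_r$ once, and unfold the new link $L_{\alpha(r)}(x_i,y_i)$ a further $t$ times. This creates $x_i^{-n_i}\mid y_i^{n_{i+1}}$.

Extrude all the new restrictions. In the first step, let $X$ consist of $G$ and the links $L_{\alpha(n_i)}(x_i,y_i)$. The result is congruent to

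$$k(a,b)\mid W\mid\sigma\cdot W,\qquad W=\nu[x]x^{n_0}\mid\dots\mid\nu[x]x^{n_\ell}.$$

This rewrites to $0$.

For the converse we use an invariant. Let $\chi(n)=0$ if $n=0$ or the orbit of $|n|$ reaches $1$. Otherwise let $\chi(n)$ be the sign of $n$. Then $\chi(-n)=-\chi(n)$ and $\chi(g(n))=\chi(n)$.

In a configuration $\nu A.T$, the *charge* $c(x)$ of $x\in A$ is the number of threads $p(a,x)$ minus the number of threads $p(b,x)$. The *weight* of the configuration is $\sum_{x\in A}\chi(c(x))$. Call the configuration *admissible* if $a,b\notin A$ and the following hold.

1. Every thread is $k(a,b)$, a generator, $p(a,x)$, $p(b,x)$, or a link on $x,y$, where $x,y\in A$ are distinct.
2. Two links either have the same parameters or have disjoint sets $\{x,y\}$.
3. Every link with parameters $(\alpha,x,y)$ satisfies $\alpha(c(x))=\alpha$ and $c(y)=-\alpha\,c(x)$.

By condition 3, the two atoms of a link together contribute $0$ to the weight.

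*Invariance under $\approx$.* Let $U\Rightarrow U'$, and suppose that one of the two is admissible. The unfolded replication occurs in both, so it is a link or a generator.

Unfolding a link changes $(c(x),c(y))$ by $\pm(-D,\alpha D)$. This preserves $c(x)$ modulo $D$, and it preserves $c(y)+\alpha c(x)$. By condition 2, it does not affect links with other parameters. So both configurations are admissible and have the same weight.

Unfolding a generator gives $U'=U+w$, where $w$ is congruent to the generator's body. That body is admissible, has weight $0$, and has no replications other than links. By the link case, $w$ is also admissible and has weight $0$. Again both configurations are admissible and have the same weight.

*Invariance under the rule.* In an admissible configuration, $k$ occurs only as the thread $k(a,b)$. So a step has the form

$$\nu A.\big(Z+k(a,b)+W+\sigma\cdot W\big)\ \longrightarrow\ \nu A.Z,\qquad a,b\notin A.$$

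The contributions of $W$ and $\sigma\cdot W$ to the charge of an atom of $A$ cancel. In particular, an atom of $A$ that disappears had charge $0$. The atoms bound inside $W$ and $\sigma\cdot W$ come in pairs of opposite charge. The atoms bound inside $Z$ are unaffected.

Thus the weight is preserved. Every surviving link and charge is unchanged, so admissibility is preserved too.

Finally, $P_n$ is admissible and has weight $\chi(n)$, while $0$ has weight $0$. If $P_n$ rewrites to $0$, then $\chi(n)=0$, so the orbit of $n$ reaches $1$. ∎

The rule $R_0$ does not depend on the program. Lemma 4.6 therefore gives the following.

**Theorem 4.7 (Two-step R/E-rewriting).** For the fixed rule $k(a,b)\mid X\mid(a\ b)\cdot X\to0$, it is undecidable whether a given process rewrites to $0$ in two steps modulo E.

## 5 Conclusion and Future Work

Both one-step relations of nominal equational rewriting are decidable on ground processes modulo Milner's structural congruence, for finite systems without extra variables. This holds although a matching problem can have infinitely many solutions and finite coherent presentations need not exist. The same generality is impossible for two steps.

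The procedures above come with no complexity bounds, and the exact complexity of matching and of one-step rewriting remains to be determined. The undecidability proof uses a repeated variable under a swapping. It leaves open whether reachability in a bounded number of steps is decidable for left-linear systems.
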